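# Ramsey–Turán densities of circulant colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many blue edges a circulant $(m,n)$-coloring of $K_q$ can have when $m$ is fixed and $n=o(q)$, and we determine the limiting density for every $m\ge3$. For odd $m$ and for $m=4$ it equals the classical Ramsey–Turán density. For every even $m\ge6$ it is strictly smaller: $(m-4)/(m-2)$ instead of $(3m-10)/(3m-4)$. The upper bound extends to all $(m,n)$-colorings at Hamming distance $o(q^2)$ from a vertex-transitive coloring. When $q$ is restricted to primes, the densities for $m=4,5,7$ are $1/6$, $1/3$ and $1/2$. For the remaining $m\ge6$ and prime $q$ we give lower and upper bounds, which do not coincide.

*Key words:* Ramsey–Turán theory, Circulant graphs, Turán inequalities, Vertex-transitive graphs, Polynomial method.

## 1. Introduction

The theorems of Ramsey and Turán restrict a graph without large cliques in two different ways. The first forces a large independent set, and the second limits the number of edges. Both appear in the integer program with which Furini, Ljubić and San Segundo [7] found new lower bounds for small Ramsey numbers. Their model looks for a red-blue coloring of $K_q$ with no blue $K_m$ and no red $K_n$. It is strengthened by Turán inequalities and then restricted to circulant colorings.

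For large $q$, the Turán inequality bounds the proportion of blue edges by about $1-1/(m-1)$. This bound uses neither the condition on red cliques nor the circulant structure. The effect of the first is classical. Let $\varrho(m)$ be the largest limiting proportion of blue edges when $n=o(q)$ (see Definition 1).

**Theorem 1** (Ramsey–Turán theorem [2, 5, 6, 21])**.** *For odd $m\ge3$, $\varrho(m)=\frac{m-3}{m-1}$. For even $m\ge4$, $\varrho(m)=\frac{3m-10}{3m-4}$.*

In this article we ask what the best possible Turán inequality is when the circulant structure is used as well.

The question also tests the principle behind circulant searches. As recalled in [7], Kalbfleisch [9] suggested that the colorings of largest order are close to circulant ones, although no meaning of "close" was specified. We settle the analogous question for the colorings of largest density, with closeness measured by the Hamming distance.

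### 1.1. Basic notation, definitions and properties

An *$(m,n)$-coloring* of $K_q$ is a red-blue coloring of its edges with no blue $K_m$ and no red $K_n$. Equivalently, its blue graph $G$ is $K_m$-free and has independence number $\alpha(G)<n$. Its *density* is $|E(G)|/\binom q2$.

A coloring is *circulant* if its vertices can be identified with $\mathbb Z_q$ so that translations preserve colors. It is *vertex-transitive* if its color-preserving permutations act transitively on the vertices. The *Hamming distance* between two colorings of $K_q$ is the number of edges on which they differ.

**Definition 1** (Ramsey–Turán densities)**.** *For $m\ge3$, $\varrho(m)$ is the limit, as $\varepsilon\to0$, of the supremum of the densities of the $(m,n)$-colorings of $K_q$ with $2\le n\le\varepsilon q$. Allowing only circulant colorings defines $\varrho_c(m)$. Allowing only circulant colorings of prime order defines $\varrho_p(m)$.*

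Our proofs use the following auxiliary objects, which go back to [5].

**Definition 2** (Template)**.** *A template on a set $V$ is a pair $(T,H)$ of edge sets on $V$ with $H\subseteq T$. Edges of $H$ are heavy, and edges of $T\setminus H$ are light. A weighted clique is a pair $(A,A')$, where $A$ is a clique of $T$ and $A'\subseteq A$ is a clique of $H$. Its weight is $|A|+|A'|$. The template is $m$-free if all its weighted cliques have weight less than $m$. If $|V|=q$, its density is $(|T|+|H|)/q^2$.*

### 1.2. Related works

The odd case of Theorem 1 is due to Erdős and Sós [6]. For $m=4$, the upper bound is due to Szemerédi [21] and the construction to Bollobás and Erdős [2]. The other even cases were solved by Erdős, Hajnal, Sós and Szemerédi [5]. Lüders and Reiher [15] later found the exact dependence on $n/q$ when this ratio is small.

The closest result to our upper bound is the stability theorem of Lüders and Reiher [16]. For $k\ge2$, it describes the $(2k+2)$-free templates whose minimum degree, normalized as our density, exceeds $1-7/(7k+2)$. We have to work down to the smaller density $1-1/k$.

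Bucić et al. [4] studied a Ramsey–Turán problem in $\mathbb Z_p$ for a single linear equation, which covers $m=3$ for prime orders. Li and Yang [12, 13] studied Turán problems for circulant graphs of prime order, with no condition on independent sets. For $K_m$ they obtained the density $1-2/m$ by the polynomial method. We do not use that result, but Section 5 follows the same idea, which also appears in work of Karasev and Petrov [10]. We know of no earlier work on $\varrho_c(m)$ or $\varrho_p(m)$ for $m\ge4$.

### 1.3. Contribution of the paper

Our main result determines $\varrho_c(m)$ for every $m$.

**Theorem 2.** *For $m\ge3$,*
$$\varrho_c(m)=\begin{cases}\dfrac{m-3}{m-1}&\text{if $m$ is odd},\\[2mm] \dfrac14&\text{if $m=4$},\\[2mm] \dfrac{m-4}{m-2}&\text{if $m\ge6$ is even}.\end{cases}$$
*Moreover, let $m$ be fixed, $q\to\infty$ and $n=o(q)$. Then $(m,n)$-colorings of $K_q$ at Hamming distance $o(q^2)$ from vertex-transitive colorings have density at most $\varrho_c(m)+o(1)$.*

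The vertex-transitive colorings in this statement need not be $(m,n)$-colorings themselves. For even $m\ge6$ we have $\varrho_c(m)=\varrho(m-1)<\varrho(m)$, so the second assertion gives the following.

**Corollary 1.** *For every even $m\ge6$ there is $\varepsilon>0$ with the following property. If $n\le\varepsilon q$, every $(m,n)$-coloring of $K_q$ of density at least $\varrho(m)-\varepsilon$ is at Hamming distance at least $\varepsilon q^2$ from every vertex-transitive coloring, and in particular from every circulant one.*

Thus the analogue of Kalbfleisch's hypothesis for densest colorings fails for every even $m\ge6$. For every other $m$, the limiting density is attained by circulant colorings.

Our optimal colorings for $m\ge4$ have composite order. Prime orders behave differently.

**Theorem 3.** *We have $\varrho_p(4)=\frac16$, $\varrho_p(5)=\frac13$, $\varrho_p(7)=\frac12$ and $\varrho_p(6)\le\frac{13}{30}$. For every $m\ge5$,*
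$$1-\frac{7}{2m}\ \le\ \varrho_p(m)\ \le\ 1-\frac{2}{\lceil(2-\sqrt2)m\rceil}.$$

Table 1 compares these values.

| $m$ | Turán inequality | $\varrho(m)$ | $\varrho_c(m)$ | $\varrho_p(m)$ |
|---|---|---|---|---|
| 3 | 1/2 | 0 | 0 | 0 |
| 4 | 2/3 | 1/4 | 1/4 | 1/6 |
| 5 | 3/4 | 1/2 | 1/2 | 1/3 |
| 6 | 4/5 | 4/7 | 1/2 | between 5/12 and 13/30 |
| 7 | 5/6 | 2/3 | 2/3 | 1/2 |
| 8 | 6/7 | 7/10 | 2/3 | between 9/16 and 3/5 |

Table 1: Limiting densities of blue edges for small $m$.

Section 2 reduces the upper bounds to a problem on symmetric templates, and Section 3 solves that problem. Section 4 constructs the colorings and completes the proof of Theorem 2. Section 5 proves Theorem 3, and Section 6 discusses what remains open.

## 2. Reformulation in terms of symmetric templates

### 2.1. Embedding cliques

We start with the embedding argument of [5], whose short proof we include.

**Proposition 1.** *Given $m$ and $0<\eta\le1/2$, there is $\varepsilon>0$ such that the following holds for $0\le h\le s\le m$. Let $V_1,\dots,V_s$ be disjoint vertex sets of a graph $G$, with $\alpha(G)<\varepsilon|V_a|$ for all $a$. Suppose that, for $a\ne b$,*
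$$\big|e(X,Y)-w_{ab}|X||Y|\big|\le\varepsilon|V_a||V_b|\qquad\text{for all } X\subseteq V_a,\ Y\subseteq V_b,\tag{1}$$
*where $w_{ab}\ge\eta$ always, and $w_{ab}\ge\frac12+\eta$ when $a,b\le h$. Then $G$ contains $K_{s+h}$.*

*Proof.* Put $c=(\eta/2)^m$ and $\varepsilon=\eta c^2/(8m)$. We choose vertices from $V_s,V_{s-1},\dots,V_1$ in turn. When $V_a$ is reached, let $C_b\subseteq V_b$, for $b\le a$, be the common neighborhood of the vertices already chosen. We maintain $|C_b|\ge(\eta/2)^{s-a}|V_b|$.

By (1), for each $b<a$, at most $c|V_a|/(4m)$ vertices of $C_a$ have fewer than $(w_{ab}-\eta/2)|C_b|$ neighbors in $C_b$. After discarding these for all $b$, at least $c|V_a|/2>\alpha(G)$ vertices remain. If $a>h$, choose one of them. If $a\le h$, choose two adjacent ones; they have at least $\eta|C_b|$ common neighbors in each $C_b$ with $b<a$. □

### 2.2. Preserving the symmetry

A regular partition of a graph need not respect its automorphisms. We recover the symmetry with two ideas of Szegedy: spectral approximation [20] and the removal of whole orbits [19].

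We use standard facts on graph limits [14, Theorems 9.23 and 11.59, Lemma 8.12]. A graph on $\{1,\dots,q\}$ is represented by a $\{0,1\}$-valued kernel on $[0,1]^2$, each vertex corresponding to an interval of length $1/q$. The cut norm is $\|U\|_\square=\sup_{X,Y}|\int_{X\times Y}U|$.

- Every sequence of graphs with orders tending to infinity has a subsequence which, suitably labeled, converges in cut norm to a symmetric kernel $W:[0,1]^2\to[0,1]$.
- If $U$ is symmetric and $|U|\le1$, its operator norm on $L^2[0,1]$ satisfies $\|U\|_{\rm op}^4\le4\|U\|_\square$.

**Proposition 2.** *Let $m\ge3$. Let $G_i$ be $K_m$-free graphs of orders $q_i\to\infty$, with $\alpha(G_i)=o(q_i)$ and densities tending to $\rho$. Let $\Gamma_i$ be a group of automorphisms of a graph $G_i'$ on $V(G_i)$ that differs from $G_i$ in $o(q_i^2)$ pairs. Then, for every $\zeta>0$ and infinitely many $i$, there is a $\Gamma_i$-invariant $m$-free template on $V(G_i)$ of density at least $\rho-\zeta$.*

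*Proof.* Pass to a subsequence along which the kernels of $G_i$ converge to $W$ in cut norm. The kernels $W_i$ of $G_i'$ then converge to $W$ as well, and $\int W=\rho$.

*Step 1: an invariant approximation of $W$.* Powers of kernels below are operator powers. For $j\ge2$, write $W_i^j-W^j$ as the sum of the $j$ terms $W_i^a(W_i-W)W^{j-1-a}$. Each term has a factor $W_i$ or $W$, and these have Hilbert–Schmidt norm at most $1$. Hence
$$\|W_i^j-W^j\|_2\le j\|W_i-W\|_{\rm op}\to0.$$

All monomials of $P_\ell(x)=x-x(1-x^2)^\ell$ have degree at least $3$, so $P_\ell(W_i)\to P_\ell(W)$ in $L^2$ for each $\ell$. Summing over the eigenvalues $\lambda$ of $W$, we also have
$$\|P_\ell(W)-W\|_2^2=\sum_\lambda\lambda^2(1-\lambda^2)^{2\ell}\to0\qquad(\ell\to\infty).$$
If $\ell(i)\to\infty$ slowly enough, then $U_i=P_{\ell(i)}(W_i)$ tends to $W$ in $L^2$. The kernel $U_i$ is given by a polynomial in the adjacency matrix of $G_i'$. It is therefore a symmetric $\Gamma_i$-invariant function on pairs of vertices.

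*Step 2: a partition.* We may assume $\zeta\le1$. Put $\eta=\zeta/4$, take $\varepsilon$ from Proposition 1, and choose $\xi>0$ with $2\xi\le\varepsilon$ and $4(m^2+1)\xi\le\eta$.

Divide $[0,1]$ into $t$ equal intervals $I_1,\dots,I_t$. Let $w_{ab}$ be the mean of $W$ on the cell $I_a\times I_b$, and let $\overline W$ be the corresponding step function. Fix $t\ge1/\xi$ so large that $\|W-\overline W\|_1<\xi^2$. Call a cell *good* if $a\ne b$ and the mean of $|W-w_{ab}|$ on it is at most $\xi$. The other cells have total measure at most $2\xi$.

Let $V_a$ be the set of vertices whose intervals lie in $I_a$. At most $t$ vertices belong to no $V_a$. For large $i$, the graph $G_i$ satisfies (1) on every good cell, and $\alpha(G_i)<\varepsilon|V_a|$.

Call a pair $xy$ *faithful* if $x\in V_a$ and $y\in V_b$ for a good cell, and $|U_i(x,y)-w_{ab}|\le\eta$. For large $i$ we have $\|U_i-\overline W\|_1<\xi^2\le\xi\eta$. By Markov's inequality, at most $4\xi q_i^2$ ordered pairs are then unfaithful.

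*Step 3: the template.* Call a $\Gamma_i$-orbit of unordered pairs *reliable* if the proportion of unfaithful pairs in it is less than $1/m^2$. The other orbits cover at most $4m^2\xi q_i^2$ ordered pairs. Among the pairs in reliable orbits, let $T$ consist of those with $U_i\ge2\eta$, and $H$ of those with $U_i\ge\frac12+2\eta$. This template is $\Gamma_i$-invariant.

Suppose it has a weighted clique $(A,A')$ of weight at least $m$. We may assume $2\le|A|\le m$. A uniformly random element of $\Gamma_i$ sends each pair to a uniformly random member of its orbit. So some image of $A$ has only faithful pairs, and its vertices lie in distinct sets $V_a$. Proposition 1, applied to these sets, gives a $K_m$ in $G_i$. Hence the template is $m$-free.

Finally, every faithful pair in a reliable orbit satisfies $w_{ab}\le\frac12(\mathbf 1_T+\mathbf 1_H)+3\eta$. Integrating,
$$\rho=\int\overline W\le\frac{|T|+|H|}{q_i^2}+3\eta+4(m^2+1)\xi\le\frac{|T|+|H|}{q_i^2}+\zeta.\qquad\square$$

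## 3. Turán inequalities for regular templates

If a template is invariant under a transitive group, then both $T$ and $H$ are regular graphs. This is the only consequence of symmetry that we need here.

We say that $z$ *misses* $v$ if $z=v$ or $zv\notin T$. Let $X_v(z)=1$ if $z$ misses $v$, and let $Y_v(z)=1$ if $z=v$ or $zv\notin H$. Both functions are $0$ otherwise, so $X_v\le Y_v$. If every $X_v$ has mean $\beta$ and every $Y_v$ has mean $\gamma$, then $\beta\le\gamma$ and the template has density $1-(\beta+\gamma)/2$.

**Proposition 3.** *Let $k\ge2$. If a finite template is $(2k+2)$-free, every $X_v$ has mean $\beta$, and every $Y_v$ has mean $\gamma$, then $\beta+\gamma\ge2/k$.*

The proof uses the weighting technique of [16], and the configuration in Step 2 also occurs there. The difference is that we weight $X_v$ and $Y_v$ separately. The case $k=2$ adapts Graver's argument for tripartite graphs (see [3]). Step 4 is modeled on Haxell's argument for independent transversals [8].

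*Proof.* Suppose $\beta+\gamma<2/k$. We use three facts.

**(F1)** There is no heavy clique on $k+1$ vertices.

**(F2)** If a clique of $T$ on $k+1$ vertices contains a heavy clique on $k$ vertices, then every vertex misses one of its members.

**(F3)** Let $\varphi$ be a sum of at most $P$ functions $X_v$ and at most $P'$ functions $Y_v$, with repetitions allowed. Suppose $P'\le P$ and $P+P'=ck$ for a positive integer $c$. Then $\varphi(z)\le c-1$ for some vertex $z$.

The first two hold because the template is $(2k+2)$-free. The third holds because $\varphi$ is integer-valued and has mean at most $P\beta+P'\gamma\le\frac{P+P'}2(\beta+\gamma)<c$.

*The case $k=2$.* Let $q$ be the number of vertices. Let $N(v)$ be the set of heavy neighbors of $v$, and $B(v)$ the set of vertices missing $v$. Then $|N(v)|=(1-\gamma)q>\beta q=|B(u)|$ for all $u,v$.

Choose an ordered pair $(u,v)$ with $uv\in T$ maximizing $M=|N(v)\cap B(u)|$, and take $w\in N(v)\setminus B(u)$. Applying (F2) to $\{u,v,w\}$ gives $N(w)\subseteq B(u)\cup B(v)$. By (F1), $N(w)$ and $N(v)$ are disjoint, so $|N(w)\cap B(u)|\le\beta q-M$. Hence $|N(w)\cap B(v)|>M$, contradicting the choice of $(u,v)$.

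From now on, $k\ge3$.

*Step 1: there is a heavy clique on $k$ vertices.* Let $C$ be a largest heavy clique, and put $h=|C|\le k$. Apply (F3) to $\sum_{v\in C}(X_v+Y_v)$ with $P=P'=k$. By the maximality of $C$, the resulting vertex $x$ is light to exactly one $a\in C$ and heavy to all of $Q=C\setminus\{a\}$. Thus $Q\cup\{a\}$ and $Q\cup\{x\}$ are both largest heavy cliques.

Suppose $j=k-h\ge1$. Extend $C\cup\{x\}$ by a set $E$ to a maximal clique $A$ of $T$. The weight of $(A,C)$ is $2h+1+|E|$, so $|E|\le2j$. Apply (F3) to
$$\varphi=Y_a+Y_x+\sum_{v\in Q}(X_v+Y_v)+\sum_{v\in E}X_v,$$
with $P=h-1+2j$ and $P'=h+1$. We get $z$ with $\varphi(z)\le1$.

If $z$ were heavy to all of $Q$, the maximality of $h$ would force $Y_a(z)=Y_x(z)=1$. So $Y_v(z)=1$ for some $v\in Q$, and all other terms of $\varphi(z)$ vanish. Then $z$ misses no vertex of $A$, contradicting the maximality of $A$. Hence $h=k$.

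*Step 2: a heavy path.* Apply (F3) to
$$\varphi=2Y_a+2Y_x+\sum_{v\in Q}(3X_v+Y_v),$$
with $P=3k-3$ and $P'=k+3$. We get $y$ with $\varphi(y)\le3$, so $y$ misses no vertex of $Q$. By (F2) it misses $a$ or $x$, and by symmetry we may assume that it misses $a$. Then $y$ is heavy to $x$ and light to at most one vertex of $Q$. By (F1) it is light to exactly one, say $b$.

Put $(v_1,v_2,v_3,v_4)=(a,b,x,y)$ and $Q'=Q\setminus\{b\}$. The edges $v_1v_2$, $v_2v_3$, $v_3v_4$ are heavy, and $v_1v_3$, $v_2v_4$ are light. Each $v_i$ is heavy to all $k-2$ vertices of $Q'$. Define
$$\psi=Y_{v_1}+Y_{v_2}+Y_{v_3}+Y_{v_4}+X_{v_2}+X_{v_3}.$$

Suppose that $z$ misses no vertex of $Q'$ and that $\psi(z)\le2$. Applying (F2) to $Q'\cup\{v_1,v_2,v_3\}$ and to $Q'\cup\{v_2,v_3,v_4\}$ leaves three possibilities:

- (i) $z$ misses $v_2$ and is heavy to $v_1,v_3,v_4$;
- (ii) $z$ misses $v_3$ and is heavy to $v_1,v_2,v_4$;
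- (iii) $z$ misses $v_1$ and $v_4$, and is heavy to $v_2,v_3$.

In each case $\psi(z)=2$, and $z$ is heavy to both ends of an edge of the heavy path. By (F1), such a vertex $z$ is light to some vertex of $Q'$.

*Step 3: the case $k\ge4$.* Apply (F3) to $\varphi=\psi+\sum_{v\in Q'}(2X_v+Y_v)$, with $P=2k-2$ and $P'=k+2$. We get $z$ with $\varphi(z)\le2$. This vertex misses no vertex of $Q'$ and has $\psi(z)\le2$. Step 2 then gives $\varphi(z)\ge3$, a contradiction.

*Step 4: the case $k=3$.* Write $Q'=\{u\}$. Apply (F3) to $\psi+3X_u$, with $P=5$ and $P'=4$. By Step 2, the resulting vertex $z$ is light to $u$ and satisfies (i), (ii) or (iii). Reversing the path exchanges (i) and (ii), so we may assume (i) or (iii). Let $F=\{v_1,v_2,v_3,v_4,u,z\}$, and put
$$\varphi=\sum_{v\in F}Y_v+2X_u+2X_{v_3}+\begin{cases}X_{v_2}+X_{v_4}&\text{in case (i)},\\ 2X_{v_2}&\text{in case (iii)}.\end{cases}$$
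By (F3) with $P=P'=6$, some vertex $w$ has $\varphi(w)\le3$.

In case (i), (F2) applies to $\{u,v_3\}$ together with any of the pairs $\{v_1,v_2\}$, $\{v_2,v_4\}$, $\{v_4,z\}$. Missing both $v_2$ and $v_4$ would give $\varphi(w)\ge4$. So $w$ misses every member of one of the sets
$$\{u\},\quad\{v_3\},\quad\{v_2,z\},\quad\{v_1,v_4\}.$$
These sets are disjoint from the heavy triangles $zv_3v_4$, $uv_1v_2$, $uv_3v_4$, $uv_2v_3$, respectively.

In case (iii), (F2) applies to $\{u,v_2,v_3\}$ together with any of $v_1,v_4,z$. So $w$ misses every member of one of the sets
$$\{u\},\quad\{v_3\},\quad\{v_2\},\quad\{v_1,v_4,z\}.$$
These sets are disjoint from the heavy triangles $zv_2v_3$, $uv_1v_2$, $uv_3v_4$, $uv_2v_3$, respectively.

In all eight cases the missed set contributes $3$ to $\varphi(w)$, so $w$ is heavy to the rest of $F$. Together with the corresponding triangle, $w$ forms a heavy $K_4$, contradicting (F1). □

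## 4. Constructing dense circulant colorings

### 4.1. From templates on the circle to circulant graphs

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|x\|$ be the distance from $x$ to $0$. Let $\Theta$ be $\mathbb T$ or a finite subgroup of $\mathbb T$, and let $0<a\le a'\le\frac12$. We define the template $\Theta(a,a')$ on $\Theta$ as follows: $xy$ is an edge if $\|x-y\|>a$, and a heavy edge if $\|x-y\|>a'$. Its density is
$$d=\tfrac12\big(\Pr[\|x\|>a]+\Pr[\|x\|>a']\big),$$
where $x$ is uniform in $\Theta$.

The next proposition moves the construction of Bollobás and Erdős [2] from a sphere to a torus, where it becomes translation-invariant. Translation-invariant graphs of this antipodal type were used by Kříž [11].

**Proposition 4.** *If $\Theta(a,a')$ is $m$-free and has density $d$, then $\varrho_c(m)\ge d$. If moreover $\Theta=\mathbb T$, then $\varrho_p(m)\ge d$.*

*Proof.* Fix $0<\delta<a/2$ and a large integer $r$. For $\theta\in\mathbb T^r$, put
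$$u(\theta)=(e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_r})\in\mathbb R^{2r},\qquad\Phi(\theta)=\sum_{j=1}^r\cos2\pi\theta_j.$$
Then $\langle u(\theta),u(\theta')\rangle=\Phi(\theta-\theta')$ and $|u(\theta)+u(\theta')|^2=2r+2\Phi(\theta-\theta')$.

Let $\Omega=\Theta\times\mathbb T^r$, with Haar probability measure $\mu$. Let $S$ be the set of $(x,\theta)\in\Omega$ satisfying at least one of the following conditions:

- (a) $\|x\|<\delta$ and $2r+2\Phi(\theta)<r^{1/4}$;
- (b) $\|x\|>a$ and $\Phi(\theta)>r^{1/4}$;
- (c) $\|x\|>a'+2\delta$.

The set $S$ is open and symmetric, and $0\notin S$. Join two points of $\Omega$ when their difference lies in $S$.

*Cliques.* Consider a finite clique. The first coordinates of any two of its points are at distance less than $\delta$ or more than $a>2\delta$. So the clique splits into clusters, with edges of type (a) inside clusters and distances greater than $a$ between clusters.

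A cluster has at most two points. Indeed, three points with vectors $u_1,u_2,u_3$ would give
$$2\sqrt r=|(u_1+u_2)+(u_1+u_3)-(u_2+u_3)|<3r^{1/8},$$
which is false for large $r$.

Represent each cluster by the first coordinate of one of its points. Suppose two clusters of size two, with vectors $u_1,u_2$ and $u_3,u_4$, have representatives at distance at most $a'$. Then all four edges between them have type (b), which gives the contradiction
$$4r^{1/4}<\langle u_1+u_2,\,u_3+u_4\rangle\le|u_1+u_2|\,|u_3+u_4|<r^{1/4}.$$
So the representatives form a clique of $\Theta(a,a')$, and those of the clusters of size two form a heavy clique. The weight of this weighted clique is the size of the original clique. Hence the graph is $K_m$-free.

*Cyclic subgroups.* For a large prime $p$, put $g=\lfloor p^{1/(r+2)}\rfloor$. If $\Theta=\mathbb T$, let $\Omega_p$ be generated by $(1,g,\dots,g^r)/p$. If $\Theta$ is finite, let $\Omega_p=\Theta\times\langle(g,\dots,g^r)/p\rangle$. The group $\Omega_p$ is cyclic, of order $p$ or $|\Theta|p$ respectively. It therefore induces a $K_m$-free circulant graph $G_p$.

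For fixed integers $c_j$, not all zero, we have $0<|\sum c_jg^j|<p$ when $p$ is large. So each nontrivial character of $\Omega$ is nontrivial on $\Omega_p$ for large $p$. By Weyl's criterion, the uniform measures $\mu_p$ on $\Omega_p$ converge weakly to $\mu$. Since $S$ is open, the density of $G_p$ is at least $\mu(S)-o(1)$.

*Independent sets.* Suppose that, along a subsequence, $G_p$ has independent sets $I_p$ with $\mu_p(I_p)\to\sigma>0$. Along a further subsequence, the restrictions of $\mu_p$ to $I_p$ converge weakly to a measure $\nu\le\mu$ of mass $\sigma$. Its support $Z$ has $\mu(Z)\ge\sigma$. Each point of $Z$ is a limit of points of $I_p$, and $S$ is open, so no difference of points of $Z$ lies in $S$.

By Fubini's theorem, some fiber $Z_x\subseteq\mathbb T^r$ has measure at least $\sigma$. Let $f(\theta)$ be the distance from $u(\theta)$ to $u(Z_x)$. This function is $2\pi$-Lipschitz, so the Poincaré inequality on $\mathbb T^r$ gives
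$$\operatorname{Var}f\le\frac1{4\pi^2}\int|\nabla f|^2\le1.$$
On the other hand, $f=0$ on $Z_x$. By (a), $f\ge r^{1/8}$ on $Z_x+(\frac12,\dots,\frac12)$, because this shift replaces $u$ by $-u$. Hence $\operatorname{Var}f\ge\sigma^2r^{1/4}$, and so $\sigma\le r^{-1/8}$.

Finally, $\Pr[\Phi>r^{1/4}]\to\frac12$ as $r\to\infty$, by the central limit theorem. So $\liminf\mu(S)\ge d$ as $r\to\infty$ and $\delta\to0$. Taking $G_p$ as the blue graph proves both assertions. □

### 4.2. Proof of Theorem 2

Put $k=\lfloor(m-1)/2\rfloor$. For $m\ne4$, the value claimed is $1-1/k$.

For the lower bound, take $|\Theta|=k$ and $a=a'=1/(2k)$ in Proposition 4. Every weight is at most $2k<m$, and $d=1-1/k$. For $m=4$, take instead $\Theta=\{0,\frac12\}$, $a=\frac14$ and $a'=\frac12$. This template is a single light edge, so every weight is at most $3$, and $d=\frac14$.

For $m=3,4$, the upper bounds follow from Theorem 1. Let $m\ge5$, so that $k\ge2$ and $m\le2k+2$. Consider a sequence of colorings as in the second assertion, with densities tending to $\rho$. For every $\zeta>0$, Proposition 2 gives a vertex-transitive $m$-free template of density at least $\rho-\zeta$. By Proposition 3, its density is at most $1-1/k$. Hence $\rho\le1-1/k$. □

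## 5. Circulant colorings of prime order

### 5.1. Finding weighted cliques in $\mathbb Z_p$

Let $f\in\mathbb Z[x_1,\dots,x_s]$ be a nonconstant product of linear forms. Let $\nu_f(p)$ be the largest $\nu$ such that $f^\nu$, reduced modulo $p$, has a monomial with all exponents less than $p$. We use the formula
$$\lim_{p\to\infty}\frac{\nu_f(p)}p=\min_L\frac{\operatorname{codim}L}{\operatorname{mult}_Lf}.\tag{2}$$
Here $L$ ranges over the intersections of nonempty families of hyperplanes defined by the factors of $f$. The number $\operatorname{mult}_Lf$ counts, with multiplicity, the factors vanishing on $L$.

Both sides of (2) equal the log canonical threshold of $f$ at the origin. For the left side this is [18, Proposition 1.9 and Theorem 3.4]. For the right side it is Mustață's formula [17], extended to repeated factors by Teitler [22].

**Proposition 5.** *Consider translation-invariant templates on $\mathbb Z_p$, for a sequence of primes $p\to\infty$, in which the means of $X_0$ and $Y_0$ tend to $\beta$ and $\gamma$. Let $1\le h\le s$ and $s\ge2$, and suppose that*
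$$\binom t2\beta+\binom{\min\{t,h\}}2(\gamma-\beta)<t-1\qquad(t=2,\dots,s).\tag{3}$$
*Then, for large $p$, the template has a weighted clique of weight $s+h$.*

*Proof.* Let $1\le i<j\le s$. If $j\le h$, put $\beta_{ij}=\gamma$ and let $B_{ij}$ be the support of $Y_0$. Otherwise, put $\beta_{ij}=\beta$ and let $B_{ij}$ be the support of $X_0$. It suffices to find $x_1,\dots,x_s\in\mathbb Z_p$ with $x_i-x_j\notin B_{ij}$ for all $i<j$.

Put $c_{ij}=\lfloor M\beta_{ij}\rfloor+1$. By (3), we can fix $M$ so large that
$$\sum_{\{i,j\}\subseteq I}c_{ij}<M(|I|-1)\qquad\text{for all } I\subseteq\{1,\dots,s\}\text{ with }|I|\ge2.$$
Let $f=\prod_{i<j}(x_i-x_j)^{c_{ij}}$. The subspaces $L$ in (2) correspond to partitions of $\{1,\dots,s\}$ into blocks $I$, and have codimension $\sum_I(|I|-1)$. So the minimum in (2) exceeds $1/M$.

For large $p$, the number $\nu=\nu_f(p)$ therefore satisfies $\nu c_{ij}\ge|B_{ij}|$. Choose monic polynomials $P_{ij}$ of degree $\nu c_{ij}$ vanishing on $B_{ij}$. The top-degree part of $\prod_{i<j}P_{ij}(x_i-x_j)$ is $f^\nu$, which has a monomial with all exponents less than $p$. By the Combinatorial Nullstellensatz [1], this product is nonzero at some point of $\mathbb Z_p^s$. □

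### 5.2. Proof of Theorem 3

*Lower bounds.* We apply Proposition 4 with $\Theta=\mathbb T$, for which $d=1-a-a'$.

If $a=\frac13$, the template has no triangle. With $a'=\frac12$ it also has no heavy edge, so it is $4$-free and $d=\frac16$. With $a'=\frac13$ it is $5$-free and $d=\frac13$.

For general $m\ge5$, take $a=3/(2m)$ and $a'=2/m$. Let $(A,A')$ be a weighted clique with $|A|\ge2$. Put $\omega=2$ on $A'$ and $\omega=1$ on $A\setminus A'$. The arc between cyclically consecutive points $x,y$ of $A$ is longer than $(\omega(x)+\omega(y))/(2m)$. Summing around the circle gives $|A|+|A'|<m$. Hence $\varrho_p(m)\ge1-7/(2m)$, which equals $\frac12$ for $m=7$.

*Upper bounds.* By Proposition 2, it suffices to bound $1-(\beta+\gamma)/2$ for a sequence of $m$-free templates as in Proposition 5. For such a sequence, (3) fails whenever $s+h=m$. The choice $(s,h)=(m-1,1)$ gives
$$\beta\ge\frac2{m-1}.\tag{4}$$

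For $m=4$, the choice $(2,2)$ also gives $\gamma\ge1$. So $\beta+\gamma\ge\frac53$, and $\varrho_p(4)\le\frac16$.

Next, suppose that
$$s+h=m,\qquad2\le h\le s,\qquad2h(h-1)\le s(s-1),\qquad\frac4s-\frac2h\le\frac2{m-1}.\tag{5}$$
We claim that $\beta+\gamma\ge4/s$, which gives $\varrho_p(m)\le1-2/s$. Suppose not. Then (4) and (5) give $\gamma<2/h$, so (3) holds for $t\le h$. For $h\le t\le s$, condition (3) reads
$$t\beta+\frac{h(h-1)}{t-1}(\gamma-\beta)<2.$$
The left side is convex in $t$. It equals $h\gamma<2$ at $t=h$, and is at most $s(\beta+\gamma)/2<2$ at $t=s$. So (3) holds for every $t$, a contradiction.

The pairs $(3,2)$ and $(4,3)$ satisfy (5), giving $\varrho_p(5)\le\frac13$ and $\varrho_p(7)\le\frac12$.

For general $m\ge5$, take $s=\lceil(2-\sqrt2)m\rceil$ and $h=m-s=\lfloor(\sqrt2-1)m\rfloor\ge2$. Then $s\ge\sqrt2h$, so $s(s-1)\ge2h(h-1)$. Moreover,
$$\frac4s-\frac2h\le\frac{4+2\sqrt2}m-\frac{2+2\sqrt2}m=\frac2m.$$
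Thus (5) holds, which gives the general upper bound.

Finally, let $m=6$ and suppose $\beta+\gamma<\frac{17}{15}$. The choice $(3,3)$ gives $\gamma\ge\frac23$, so $\beta<\frac7{15}$. By (4), $\gamma<\frac{11}{15}$. It follows that $\gamma<1$, $2\beta+\gamma<2$ and $5\beta+\gamma<3$. These are the conditions (3) for $(s,h)=(4,2)$, a contradiction. Hence $\varrho_p(6)\le\frac{13}{30}$. □

## 6. Conclusions

For fixed $m$ and $n=o(q)$, we have found the asymptotically best Turán inequality for circulant $(m,n)$-colorings. The circulant restriction lowers the limiting density exactly when $m\ge6$ is even, and changing $o(q^2)$ edges cannot recover the loss. These results are asymptotic. They give no new bound on a Ramsey number, and they leave open Kalbfleisch's original hypothesis on colorings of largest order.

For prime orders our answer is incomplete when $m=6$ or $m\ge8$. As $m\to\infty$, Theorem 3 places $m(1-\varrho_p(m))$ between $2+\sqrt2-o(1)\approx3.41$ and $3.5$. We conjecture that the limit is $7/2$. The first open case is whether $\varrho_p(6)=5/12$.

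## References

[1] N. Alon. Combinatorial Nullstellensatz. *Combinatorics, Probability and Computing*, 8:7–29, 1999.

[2] B. Bollobás and P. Erdős. On a Ramsey–Turán type problem. *Journal of Combinatorial Theory, Series B*, 21:166–168, 1976.

[3] B. Bollobás, P. Erdős, and E. Szemerédi. On complete subgraphs of $r$-chromatic graphs. *Discrete Mathematics*, 13:97–107, 1975.

[4] M. Bucić, M. Christoph, J. Kim, H. Lee, and V. Sivashankar. On a Ramsey–Turán variant of Roth's theorem. arXiv:2507.22831, 2025.

[5] P. Erdős, A. Hajnal, V. T. Sós, and E. Szemerédi. More results on Ramsey–Turán type problems. *Combinatorica*, 3:69–81, 1983.

[6] P. Erdős and V. T. Sós. Some remarks on Ramsey's and Turán's theorem. In *Combinatorial Theory and its Applications II*, pages 395–404. North-Holland, 1970.

[7] F. Furini, I. Ljubić, and P. San Segundo. New IP-based lower bounds for small Ramsey numbers using circulant graphs. Preprint.

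[8] P. E. Haxell. A note on vertex list colouring. *Combinatorics, Probability and Computing*, 10:345–347, 2001.

[9] J. G. Kalbfleisch. Construction of special edge-chromatic graphs. *Canadian Mathematical Bulletin*, 8:575–584, 1965.

[10] R. N. Karasev and F. V. Petrov. Partitions of nonzero elements of a finite field into pairs. *Israel Journal of Mathematics*, 192:143–156, 2012.

[11] I. Kříž. Large independent sets in shift-invariant graphs. *Graphs and Combinatorics*, 3:145–158, 1987.

[12] W. Li and K. Yang. A Turán theorem for Cayley graphs. Preprint, 2026 (cited from memory).

[13] W. Li and K. Yang. Odd cycles in symmetric Cayley graphs on prime cyclic groups. arXiv:2606.24426, 2026.

[14] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[15] C. M. Lüders and C. Reiher. The Ramsey–Turán problem for cliques. arXiv:1709.03352, 2017.

[16] C. M. Lüders and C. Reiher. Weighted variants of the Andrásfai–Erdős–Sós theorem. arXiv:1710.09652, 2017.

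[17] M. Mustață. Multiplier ideals of hyperplane arrangements. *Transactions of the American Mathematical Society*, 358:5015–5023, 2006.

[18] M. Mustață, S. Takagi, and K. Watanabe. F-thresholds and Bernstein–Sato polynomials. In *European Congress of Mathematics*, pages 341–364. European Mathematical Society, 2005.

[19] B. Szegedy. The symmetry preserving removal lemma. *Proceedings of the American Mathematical Society*, 138:405–408, 2010.

[20] B. Szegedy. Limits of kernel operators and the spectral regularity lemma. *European Journal of Combinatorics*, 32:1156–1167, 2011.

[21] E. Szemerédi. On graphs containing no complete subgraph with 4 vertices (in Hungarian). *Matematikai Lapok*, 23:113–116, 1972.

[22] Z. Teitler. A note on Mustață's computation of multiplier ideals of hyperplane arrangements. *Proceedings of the American Mathematical Society*, 136:1575–1579, 2008.
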